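# POINTWISE TAILS OF DENSITY ESTIMATORS WHOSE MISE IS UNIFORMLY UNAFFECTED BY DISCONTINUITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that insensitivity to discontinuities forces heavy pointwise tails. Suppose that a density estimator has mean integrated squared error (MISE) at most $\rho$, uniformly over a bounded class of piecewise $C^r$ densities allowing two breakpoints at least $d$ apart. Then, for each small $y$, there are a smooth density and a point at which its error exceeds $y$ with probability at least $\frac14\exp(-Cn\min\{y^{2+1/r},\rho+dy^2\})$. A corrected wavelet estimator attains this trade-off up to constants when $n^{-2r/(2r+1)}\le\rho\le1/\log n$, $y\ge Cn^{-r/(2r+1)}$ and the exponent is $O(n/\log n)$. The data may be left-truncated, with observation probability bounded away from zero, and geometrically $\alpha$-mixing, with bounded bivariate densities. When the breakpoints are not separated, a uniformly rate-optimal estimator can satisfy a Gaussian tail bound for normalized errors up to order $n^{1/(4r+2)}$, and no further.

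*Keywords:* Nonlinear wavelet estimator; discontinuities; large deviations; lower bound; left truncation; $\alpha$-mixing.

AMS Subject Classification: 62G07, 62G20, 60F10

## 1. Introduction

Wavelet thresholding lets a density estimator adjust its resolution to local features; see Donoho et al. [6] and, for dependent data, Gannaz and Wintenberger [7]. Hall and Patil [9] found that its asymptotic MISE formula survives finitely many discontinuities, whereas the formula for a kernel estimator does not. Cai and Liang [3] extended this result to left-truncated $\alpha$-mixing observations. For smooth densities they also obtained pointwise asymptotic normality at the kernel rate.

Together, these results suggest that protection against jumps costs nothing when there are no jumps. We ask how far this extends into the tails. For complete independent data, a kernel estimator with bandwidth $1/p$ satisfies moderate and large deviation principles (Louani [13], Gao [8]). In particular, it makes an error of fixed size with probability at most $\exp(-cn/p)$. Can an estimator that is insensitive to jumps do the same?

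It cannot if the insensitivity is uniform in the positions and sizes of the jumps, as it is for the wavelet estimator. Take $p\asymp n^{1/(2r+1)}$. Under the assumptions of Sec. 3, a uniform MISE of order $p^{-2r}$ forces small errors of fixed size to have probability at least $\exp(-Cp)$ at a smooth density, and this order is attainable. More generally, we find the best tail exponent as a function of the error size, the permitted MISE and the separation of the jumps. The bounds match up to constants in the range stated in the abstract.

The closest earlier work we know is that of Cai, Low and Zhao [4], on conflicts between global and pointwise mean squared risks, and of Korostelev [11], who obtained the exponent $ny^{2+1/r}$ in regression with no constraint on the global risk. Hoffmann et al. [10] bound posterior tails through a modulus between two losses. Our lower bound uses a change of measure of the kind in Brown and Low [1]. Our estimator uses one-sided fits (McDonald and Owen [16]), comparison across scales (Lepski et al. [12]) and block medians at many confidence levels (Devroye et al. [5]). Lovas and Tukora [14] study block medians of kernel estimators under $\alpha$-mixing. The contributions here are the term $\rho+dy^2$ and a single estimator that attains the resulting bound across all error sizes in the stated range.

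Let the lifetime $X$ have distribution function $F$ and density $f$. Let the truncation time $T$ be independent of $X$, with distribution function $G$, and put $\gamma=P(T\le X)$. We observe $n$ terms of a stationary sequence $(X_i,T_i)$, each distributed as $(X,T)$ given $T\le X$. Its mixing coefficient $\alpha(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by the terms up to some time $i$ and events $B$ determined by those from time $i+j$ on.

Section 2 recalls the wavelet estimator. The results are stated in Sec. 3 and proved in Sec. 4, using auxiliary lemmas from the Appendix.

## 2. Notation and Wavelet-Based Estimator

Write $F^*,G^*$ for the distribution functions of $X_1,T_1$, and $F_n^*,G_n^*$ for their empirical versions. Then $dF^*=\gamma^{-1}G\,dF$. Put
$$H=G^*-F^*=\gamma^{-1}G(1-F),\qquad H_n(x)=G_n^*(x)-F_n^*(x-),\qquad w=\gamma/G.$$
The product-limit estimator of Lynden-Bell [15] is
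$$F_n(x)=1-\prod_{X_i\le x}\Big(1-\frac1{nH_n(X_i)}\Big).$$

Fix an integer $r\ge1$ and an interval $[a,b]$. Throughout, $p$ is the largest power of two not exceeding $n^{1/(2r+1)}$. Let $\phi,\psi$ be a bounded, compactly supported orthonormal scaling function and wavelet, where $\psi$ has $r$ vanishing moments. Set $p_k=2^kp$, $\phi_l(x)=p^{1/2}\phi(px-l)$ and $\psi_{kl}(x)=p_k^{1/2}\psi(p_kx-l)$. Let $b_l,b_{kl}$ be the coefficients of $f1_{[a,b]}$. The estimator of [3] is
$$\hat f_1=\sum_l\hat b_l\phi_l+\sum_{k=0}^{q-1}\sum_l\hat b_{kl}\,1(|\hat b_{kl}|>\delta)\,\psi_{kl},$$
where $\hat b_l=\int_a^b\phi_l\,dF_n$ and $\hat b_{kl}=\int_a^b\psi_{kl}\,dF_n$.

A general estimator $\hat f(t)$ is any jointly measurable function of $t$ and the sample. Under a law $P$ of the observed sequence, write
$$\mathrm{MISE}_P(\hat f)=E_P\int_a^b(\hat f-f)^2 .$$

## 3. Main Results

Fix $0<a_0<a<b<b_0$, an integer $\tau\ge2$ and a constant $M\ge1$. For $0\le d\le b-a$, consider the following assumptions.

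**(A1)** $\alpha(j)\le e^{-j/M}$ for all $j\ge1$.

**(A2)** For all $j\ge1$, the pair $(X_1,X_{j+1})$ has a density bounded by $M^4$.

**(A3)** $G$ is continuous, $G(a_0)\ge1/M$, $F(a_0)=0$, $1-F(b_0)\ge1/M$ and $f\le M$.

**(A4)** There are at most $\tau$ *breakpoints* in $(a_0,b_0)$, any two at distance at least $d$. On the rest of $(a_0,b_0)$, $f$ is $C^r$ and $|f^{(r)}|\le M$.

Let $\mathcal P(d)$ be the set of laws satisfying (A1)–(A4), and let $\mathcal S$ be the subset with no breakpoints. Define
$$\pi_n(\hat f,y)=\sup_{P\in\mathcal S}\ \sup_{a\le t\le b}P\big(|\hat f(t)-f(t)|>y\big),\qquad \Lambda(y)=\min\{y^{2+1/r},\ \rho+dy^2\}.$$

For the lower bounds, fix any $G$ and $f_0$ satisfying (A3) and (A4) with no breakpoints, such that
$$f_0\le M/2,\qquad 1-F_0(b_0)\ge2/M,\qquad \sup_{(a_0,b_0)}|f_0^{(r)}|\le M/2,\qquad \inf_{(a_0,b_0)}f_0>0.$$
We take $M$ large enough for such an $f_0$ to exist. Let $P_0$ be the law of independent observations from $(f_0,G)$.

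Positive constants $C,c$, and the meaning of "large $n$", depend only on the quantities fixed above and, in Theorem 3.1, on $\phi,\psi,C_0,\mu$. In Theorems 3.2 and 3.3 they do not depend on $d,\rho,y,\beta$ or the estimator.

**Remark 3.1.** Conditions (A1) and (A2) are those of [3] with the constants specified. Condition (A3) is stronger than the support condition in [3]. It gives $\gamma\ge1/M$, so independent observations satisfy (A1) and (A2). It includes complete data, for which $G(a_0)=1$.

### 3.1. Lower bounds

The first result, proved by standard thresholding arguments, describes the starting point.

**Theorem 3.1.** *Let $\delta=C_0(n^{-1}\log n)^{1/2}$ with $C_0$ sufficiently large, and let $n/p\le p_q\le n^{1-\mu}$ for some $\mu>0$. For large $n$,*
$$\sup_{P\in\mathcal P(0)}\mathrm{MISE}_P(\hat f_1)\le Cp^{-2r},\qquad \pi_n(\hat f_1,p^{-1/2})\ge n^{-C}.$$

Thus $\hat f_1$ is uniformly insensitive to jumps, but errors far above $p^{-r}$ are only polynomially rare. The next theorem limits every possible improvement.

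**Theorem 3.2.** *Let $\rho>0$, and let $\hat f$ be any estimator with $\mathrm{MISE}_P(\hat f)\le\rho$ for all $P\in\mathcal P(d)$ that have independent observations and truncation distribution $G$. Let $0<y\le c$.*

*(i) If $0<\beta<1$ and $y^2\ge2\rho/(\beta(b-a))$, then*
$$P_0\big(\hat f(t)-f_0(t)>y\big)\ge\tfrac14\exp\{-Cn(\rho/\beta+dy^2)\}$$
*for all $t\in[a,b]$ outside a set of measure at most $\beta(b-a)$.*

*(ii) With no further restriction on $y$, we have $\pi_n(\hat f,y)\ge\frac14\exp\{-Cn\Lambda(y)\}$.*

**Remark 3.2.** An exceptional set is needed in (i), because changing an estimator at one point does not change its MISE.

Part (ii) can also be read in reverse. Suppose $\pi_n(\hat f,y)\le e^{-cnh}$ for a small fixed $y$, where $nh\to\infty$. Then the maximal MISE over $\mathcal P(0)$ is at least of order $h$. This is the order of a kernel estimator's loss at a jump when its bandwidth is $h$. Every estimator that concentrates equally well, linear or not, must incur that loss.

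### 3.2. Attainment of the bounds

**Theorem 3.3.** *Let $p^{-2r}/\log n\le\rho\le1/\log n$ and $x_0=\max\{C_*,\,p^{-2r}/\rho\}$, where $C_*$ is a sufficiently large constant. For large $n$, every estimator $\hat f$ has a correction $\tilde f$ with the following properties.*

*(i) $\mathrm{MISE}_P(\tilde f)\le\mathrm{MISE}_P(\hat f)+C\rho$ for all $P\in\mathcal P(d)$.*

*(ii) For all $y\ge Cx_0p^{-r}$,*
$$\pi_n(\tilde f,y)\le C\exp\big(-cn\min\{\Lambda(y),1/\log n\}\big).$$

*(iii) For all $P\in\mathcal S$ and $t\in[a,b]$,*
$$P\big(\tilde f(t)\ne\hat f(t)\big)\le P\big(|\hat f(t)-f(t)|>x_0p^{-r}\big)+C/x_0 .$$

*If the classes are restricted to independent observations, the term $1/\log n$ in (ii) can be omitted.*

Take $\hat f=\hat f_1$ and $\rho\ge p^{-2r}$. Then $\tilde f$ has MISE $O(\rho)$, and it matches Theorem 3.2(ii) for those $y\ge Cp^{-r}$ with $\Lambda(y)=O(1/\log n)$. If instead $\rho=o(p^{-2r})$, the correction adds only $o(p^{-2r})$ to the MISE. By (iii), it then preserves any pointwise limit law at rate $p^{-r}$ under $P\in\mathcal S$.

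Call a sequence of estimators *rate-optimal* if its maximal MISE over $\mathcal P(d)$ is $O(p^{-2r})$. Here $d$ may depend on $n$.

**Corollary 3.1.** *(i) Suppose $pd\to0$, and let $\bar x_n>0$. There is a rate-optimal sequence satisfying*
$$\pi_n(\hat f,xp^{-r})\le Ce^{-cx^2},\qquad0\le x\le\bar x_n,$$
*for some $C,c>0$ and all large $n$, if and only if $\bar x_n=O(n^{1/(4r+2)})$.*

*(ii) Let $d=(b-a)p^{-s}$ with $0<s\le\infty$, where $s=\infty$ means $d=0$, and let $\theta>0$. There is a rate-optimal sequence satisfying*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal S}\ \sup_{a\le t\le b}E_P\exp\big(c\,|p^r(\hat f(t)-f(t))|^\theta\big)<\infty$$
*for some $c>0$, if and only if*
$$\theta\le\theta(s):=\begin{cases}2+(1-s)/r,&0<s\le1,\\ 2/s,&1\le s\le2r,\\ 1/r,&s\ge2r.\end{cases}$$

**Remark 3.3.** (i) On this scale, sub-Gaussian errors are possible exactly when the separation is at least of the order of the bandwidth $1/p$. With no separation and $r\ge2$, even subexponential errors are impossible.

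(ii) Two breakpoints are needed for this effect. Laws with one breakpoint belong to $\mathcal P(b-a)$, where $\Lambda(y)\asymp y^{2+1/r}$ for $y\le1$. Uniformity is also needed. The sub-Gaussian estimator for $s=1$ has MISE $O(p^{-2r})$ at every fixed $P\in\mathcal P(0)$.

(iii) The correction uses $r,M,d$ and $\rho$. We do not determine the best constants, or whether the term $1/\log n$ is necessary under (A1). For bounded $y$, that term does not affect the order of the exponent when $d=O(1/\log n)$.

## 4. Proof of Main Results

**Proof of Theorem 3.1.** Let $g$ range over the $O(p_q)$ nonzero functions $\phi_l1_{[a,b]}$ and $\psi_{kl}1_{[a,b]}$ with $k<q$. Let $\Omega$ be the event on which both of the following hold:

- the quantity $D_n$ of Lemma A.2 is at most $C(n^{-1}\log n)^{1/2}$;
- for every $g$, the sample means of $(gw)(X_i)$ and $|gw|(X_i)$ are within $\delta/4$ of their expectations.

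Under (A1)–(A3), $P(\Omega^c)=O(n^{-2})$. For the first requirement, apply Lemma A.1(ii) at the $j/n$-quantiles of $F^*$ and $G^*$, and use monotonicity. For the second, Lemma A.2(ii) gives $v^2\le C$, the summands are $O(p_q^{1/2})$, and $\delta p_q^{1/2}\log^2n\to0$. Each deviation therefore has probability at most $2\exp(-cC_0^2\log n)$.

Write $\tilde b_l,\tilde b_{kl}$ for the sample means of $(gw)(X_i)$. Since $E|gw|(X_1)\le Cp^{-1/2}$, Lemma A.2(i) shows that on $\Omega$ every coefficient satisfies
$$|\hat b-\tilde b|\le C\Big(\frac{\log n}{np}\Big)^{1/2},\qquad|\hat b-b|\le\delta/2.\tag{4.1}$$
Hence $|\hat b_{kl}1(|\hat b_{kl}|>\delta)-b_{kl}|\le\min\{|b_{kl}|,3\delta/2\}$.

Always $|b_{kl}|\le Cp_k^{-1/2}$. At each level, all but a bounded number of wavelets have a supporting interval that avoids $a$, $b$ and the breakpoints. For these, Taylor's formula gives $|b_{kl}|\le Cp_k^{-r-1/2}$. So on $\Omega$ the integrated squared error is at most
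$$2\sum_l(\tilde b_l-b_l)^2+C\big(n^{-1}\log n+p^{-2r}+q\delta^2+p_q^{-1}\big).$$
The sum has expectation $O(p/n)$ by Lemma A.2(ii). Off $\Omega$, the integrated squared error is $O(p_q)$, because $F_n$ has mass at most one. This proves the first assertion.

For the second, take $\Delta=3\delta\psi_{q-1,l}$, supported in the middle half of $[a,b]$. Then $\|\Delta\|_\infty\to0$, and the law $P_\Delta$ of Lemma A.5 satisfies (A1)–(A3). Thus (4.1) holds for the coefficients of $f_0+\Delta$ with $P_\Delta$-probability at least $1/2$.

Choose $t$ such that $|\psi_{q-1,l}(t)|\ge cp_q^{1/2}$ and $|\sum_jb_j\phi_j(t)-f_0(t)|\le Cp^{-r}$. The first inequality holds on a set of positive measure. The second holds almost everywhere on that set, by summing the wavelet series of $f_0$.

Among the detail coefficients that contribute at $t$, the one indexed by $(q-1,l)$ equals $3\delta+o(\delta)$, and the others are $O(n^{-1/2})=o(\delta)$. Under (4.1), only the former is retained, and
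$$|\hat f_1(t)-f_0(t)|\ge c\delta p_q^{1/2}-C\delta p^{1/2}-Cp^{-r}>p^{-1/2}.$$
Since $n\int\Delta^2=9C_0^2\log n$, Lemma A.5 completes the proof. $\square$

**Proof of Theorem 3.2.** (i) Put $h_0=\max\{d,2\rho/(\beta y^2)\}\le b-a$. Divide $[a,b]$ into equal intervals of length $h\in[h_0,2h_0]$. For one such interval $I$, take $\Delta=3y1_I$ in Lemma A.5. The two breakpoints are at distance $h\ge d$, so $P_\Delta\in\mathcal P(d)$. Therefore
$$\int_IP_\Delta\big(|\hat f(t)-f_\Delta(t)|>y\big)\,dt\le\rho/y^2\le\beta h/2.$$
Outside a subset of $I$ of measure at most $\beta h$, the integrand is at most $1/2$. At those points $P_\Delta(\hat f(t)-f_0(t)>y)\ge1/2$. Also
$$\int\Delta^2=9y^2h\le36(\rho/\beta+dy^2).$$
Apply Lemma A.5, and take the union of the exceptional sets over all $I$.

(ii) Fix $t\in[a,b]$ and a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Take $\Delta(x)=3y\chi((x-t)/h)$, where $h=Cy^{1/r}$ and $C$ is large enough that $|\Delta^{(r)}|\le M/2$. For $y\le c$ we have $P_\Delta\in\mathcal S$. Either $P_\Delta(|\hat f(t)-f_\Delta(t)|>y)\ge1/2$, or Lemma A.5 applies to the event $\{\hat f(t)-f_0(t)>y\}$. In both cases,
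$$\pi_n(\hat f,y)\ge\tfrac14\exp(-Cny^{2+1/r}).\tag{4.2}$$
If $y^2\ge4\rho/(b-a)$, combine (4.2) with part (i) for $\beta=1/2$. Otherwise $y^{2+1/r}\le C\Lambda(y)$, and (4.2) suffices. $\square$

**Proof of Theorem 3.3.** Put
$$\eta=\rho^{1/2},\qquad h_*=\rho^{1/(2r+1)},\qquad u_*=h_*^r,\qquad u_0=x_0p^{-r}.$$
Then $u_*^2h_*=\rho$, $u_0=o(u_*)$ and $p/\log n\le n\rho\le n/\log n$. In particular, any fixed power of $n$ can be absorbed into $e^{-cn\rho}$ by reducing $c$. We construct $\tilde f$ in three steps.

*Step 1: testing cells.* Cover $[a,b]$ by disjoint adjacent intervals $Q\subset(a_0,b_0)$ of length $h_*$, called cells. The *test intervals* of $Q$ are $Q$ itself and its nondegenerate subintervals with endpoints in $\rho\mathbb Z$. There are at most $n^2$ of them.

For a test interval $I$, let $\|\cdot\|_I$ be the $L^2(I)$ norm, and let $\Pi_I$ be the projection onto polynomials of degree less than $r$. The orthonormal Legendre basis $e_{I,0},\dots,e_{I,r-1}$ satisfies $|e_{I,j}|^2\le(2j+1)/|I|$. Hence every such polynomial $z$ satisfies
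$$\sup_I|z|\le r|I|^{-1/2}\|z\|_I.\tag{4.3}$$

Apply Lemma A.4 with $g=|I|^{-1/2}e_{I,j}$, $h=|I|$ and $u=(\rho/|I|)^{1/2}$. Its conditions hold because $\rho\le|I|\le h_*$. This estimates each Legendre coefficient of $f$ to accuracy $\eta$, and gives a polynomial $\hat z_I$. The event
$$\Omega_Q=\{\|\hat z_I-\Pi_If\|_I\le\sqrt r\,\eta\ \text{ for all test intervals }I\text{ of }Q\}$$
has $P(\Omega_Q^c)\le e^{-cn\rho}$.

Put $K_1=M+2\sqrt r$ and $K_2=(r+1)K_1+1$. Call $Q$ *quiet* if $\|\hat z_I-\hat z_Q\|_I\le K_1\eta$ for all its test intervals. For $t\in Q$, set
$$S_*(t)=[\hat z_Q(t)-K_2u_*,\ \hat z_Q(t)+K_2u_*].$$

*Step 2: one-sided estimates.* Consider the numbers $u=2^{-j}\in[u_0,1]$. Call $u$ a *low level* if $u\le u_*$, and a *high level* if $u>u_*$ and $du^2\ge\rho$. There are $O(\log n)$ levels.

Let $L$ be a bounded function supported in $[0,1]$, with $\int L=1$ and $\int x^jL(x)\,dx=0$ for $1\le j<r$. Choose $0<c_0<\min\{1/2,a-a_0,b_0-b\}$ with $M\|L\|_1c_0^r\le1$. Define
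$$h_u=c_0u^{1/r}\ \text{ at low levels},\qquad h_u=c_0\min\{u^{1/r},d\}\ \text{ at high levels}.$$
At low levels $nh_uu^2\ge c_0x_0^2$, and at high levels $nh_uu^2\ge c_0n\rho$. For large $C_*$, Lemma A.4 therefore applies to $g(x)=h_u^{-1}L(\pm(x-t)/h_u)$ with accuracy $u$. Denote the estimates by $\hat f_u^\pm(t)$. Their windows are $[t,t+h_u]$ and $[t-h_u,t]$.

Say that an estimate *fails* if it differs from $f(t)$ by more than $2u$. If its window contains no breakpoint, Taylor's formula gives $|\int gf-f(t)|\le u$, so
$$P(\text{failure})\le\exp\big(-cn\min\{h_uu^2,1/\log n\}\big).\tag{4.4}$$
Set
$$S_u(t)=\big[\min_\pm\hat f_u^\pm(t)-3u,\ \max_\pm\hat f_u^\pm(t)+3u\big].$$
If at least one of the two estimates does not fail, then $S_u(t)\supset[f(t)-u,f(t)+u]$. If neither fails, then also $S_u(t)\subset[f(t)-5u,f(t)+5u]$.

*Step 3: projection.* For $t\in Q$, start from $\hat f(t)$ and make the following projections in order.

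1. If $Q$ is quiet, project onto $S_u(t)$ for the low levels in increasing order, and then onto $S_*(t)$.
2. Project onto $S_u(t)$ for the high levels in increasing order.
3. Project onto $[-1,M+1]$.

The result is $\tilde f(t)$. We repeatedly use the fact that projection onto an interval containing $f(t)$ cannot increase the distance to $f(t)$.

Suppose $t$ is not a breakpoint. At each high level $2h_u<d$, so one of the two windows contains no breakpoint. Select such a window. Let $B_t$ be the event that $\Omega_Q$ does not hold or that one of the selected estimates fails. By (4.4),
$$P(B_t)\le e^{-cn\rho}.\tag{4.5}$$
Off $B_t$, every interval in items 2 and 3 contains $[f(t)-u_0,f(t)+u_0]$. The rest of the proof consists of three lemmas.

**Lemma 4.1.** *On $\Omega_Q$, the following statements hold.*

*(a) If $Q$ contains no breakpoint, then $Q$ is quiet and, for $t\in Q$,*
$$[f(t)-u_*,f(t)+u_*]\subset S_*(t)\subset[f(t)-2K_2u_*,f(t)+2K_2u_*].$$

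*(b) If $Q$ is quiet, then $\|f-\hat z_Q\|_Q^2\le C\rho$.*

**Proof.** Suppose a test interval $I$ has no breakpoint in its interior. A Taylor polynomial $z$ then satisfies $|f-z|\le Mu_*$ there, so $\|f-\Pi_If\|_I\le M\eta$.

(a) For each test interval,
$$\|\Pi_If-\Pi_Qf\|_I=\|\Pi_I(f-\Pi_Qf)\|_I\le M\eta.$$
Hence $Q$ is quiet. If $z$ is the Taylor polynomial on $Q$, then $\|\hat z_Q-z\|_Q\le(\sqrt r+M)\eta$. By (4.3), $\sup_Q|\hat z_Q-f|\le(K_2-1)u_*$, which gives both inclusions.

(b) The breakpoints divide $Q$ into at most $\tau+1$ pieces. Removing length at most $2\rho$ from each piece leaves either a test interval $I$ or nothing. On each such $I$,
$$\|f-\hat z_Q\|_I\le\|f-\Pi_If\|_I+\|\Pi_If-\hat z_I\|_I+\|\hat z_I-\hat z_Q\|_I\le C\eta.$$
On the removed set, $f\le M$, and (4.3) gives $|\hat z_Q|\le r(M+\sqrt r\,u_*)\le C$. This set therefore contributes at most $C\rho$. $\square$

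**Lemma 4.2.** *Assertions (i) and (iii) hold.*

**Proof.** First let $t$ belong to a cell at distance more than $h_*$ from every breakpoint. For a low level $u$, let $A_u$ be the event that either estimate at that level fails. Both windows are free of breakpoints, and $h_uu^2\le\rho\le1/\log n$. Thus
$$P(A_u)\le2\exp(-cnu^{2+1/r})\le2\exp\{-c(up^r)^2\}.\tag{4.6}$$

Work off $B_t$. If no $A_u$ occurs, every interval used contains $[f(t)-u_0,f(t)+u_0]$. The error then does not increase, and $\tilde f(t)=\hat f(t)$ whenever $|\hat f(t)-f(t)|\le u_0$. By (4.5) and (4.6), the excluded events have total probability at most $C/x_0$. This proves (iii).

Otherwise, let $u$ be the largest low level for which $A_u$ occurs. The next interval is $S_{2u}(t)$, or $S_*(t)$ if $u>u_*/2$. It lies within $Cu$ of $f(t)$, and all later intervals contain $f(t)$. Consequently,
$$E(\tilde f(t)-f(t))^2\le E(\hat f(t)-f(t))^2+C\sum_{u\text{ low}}u^2P(A_u)+(M+1)^2P(B_t).$$
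By (4.6), the sum is at most $Cp^{-2r}/x_0\le C\rho$. By (4.5), the last term is also at most $C\rho$.

At most $4\tau$ cells remain. For almost every $t$ in such a cell, the construction gives
$$(\tilde f-f)^2\le(\hat f-f)^2+1_{\Omega_Q\cap\{Q\text{ quiet}\}}\big(|\hat z_Q-f|+K_2u_*\big)^2+(M+1)^21_{B_t}.$$
By Lemma 4.1(b) and $u_*^2h_*=\rho$, the middle term has integral at most $C\rho$ over $Q$. Taking expectations and summing over all cells proves (i). $\square$

**Lemma 4.3.** *Assertion (ii) holds.*

**Proof.** Let $P\in\mathcal S$. The error is at most $M+1$, so after changing constants it is enough to treat $4K_2u_0\le y\le1$. Choose $u=2^{-j}$ with $y/(4K_2)<u\le y/(2K_2)$. There are three cases.

If $u\le u_*$, exclude $B_t$ and the events $A_{u'}$ for low levels $u'\ge u$. The error is then at most $5u\le y$. Since $u^{2+1/r}\le\rho$, (4.5) and (4.6) bound the excluded probability by $C\exp(-cnu^{2+1/r})$.

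If $u>u_*$ and $du^2<\rho$, Lemma 4.1(a) shows that off $B_t$ the error is at most $2K_2u_*\le y$. Here $\Lambda(y)\le C\rho$, so (4.5) suffices.

If $u>u_*$ and $du^2\ge\rho$, then $u$ and all larger levels are high. Unless an estimate fails at one of them, the error is at most $5u\le y$. The quantity $h_uu^2$ increases with $u$, and
$$h_uu^2\ge c_0\rho,\qquad h_uu^2=c_0\min\{u^{2+1/r},du^2\}\ge c\Lambda(y).$$
Sum (4.4) over these levels. The first inequality absorbs the factor $O(\log n)$, and the second gives (ii). $\square$

For independent observations, use the version of Lemma A.4 without the logarithmic term. This completes the proof of Theorem 3.3. $\square$

**Proof of Corollary 3.1.** For existence, apply Theorem 3.3 to $\hat f_1$ with $\rho=p^{-2r}$. For necessity, apply Theorem 3.2(ii) with $\rho$ a constant multiple of $p^{-2r}$. In both cases,
$$n\Lambda(xp^{-r})\asymp\min\{x^{2+1/r},\ p+pdx^2\}.\tag{4.7}$$
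For $x\le(M+1)p^r$ and the values of $d$ considered, this is $o(n/\log n)$. Larger normalized errors of $\tilde f$ do not occur, and bounded values of $x$ are covered by enlarging $C$.

(i) For $1\le x=O(p^{1/2})$, the quantity (4.7) is at least $cx^2$. Conversely, suppose $\bar x_n/p^{1/2}\to\infty$ along a subsequence. At $x=\min\{\bar x_n,cp^r\}$, the quantity (4.7) is $o(x^2)$, which contradicts the Gaussian bound.

(ii) For $1\le x\le(M+1)p^r$, we claim that $p+p^{1-s}x^2\ge cx^{\theta(s)}$. When $s\le1$ or $s\ge2r$, this follows from $p\ge cx^{1/r}$. When $1\le s\le2r$, it follows from
$$p+p^{1-s}x^2\ge p^{1-1/s}(p^{1-s}x^2)^{1/s}=x^{2/s}.$$
Since $\theta(s)\le2+1/r$, we obtain the tail bound $C\exp(-cx^{\theta(s)})$, and hence the required moment.

Conversely, take $x=cp^{s/2}$ if $1\le s\le2r$, and $x=cp^r$ otherwise. Then (4.7) is at most $Cx^{\theta(s)}$. The supremum of the exponential moments is therefore at least $\frac14\exp(cx^\theta-Cx^{\theta(s)})$, which diverges if $\theta>\theta(s)$. $\square$

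## Appendix

Assumptions (A1)–(A3) are in force throughout this section.

**Lemma A.1.** *Let $(Y_i)$ be a stationary real sequence satisfying (A1).*

*(i) (Rio [18], Proposition 7.1.) If its marginal distribution function $U$ is continuous and $U_m$ is the empirical version, then $E\|U_m-U\|_\infty^2\le Cm^{-1}\log^2(2m)$.*

*(ii) (Merlevède, Peligrad and Rio [17], Theorem 2.) Suppose $EY_1=0$ and $|Y_1|\le B$. Put $v^2=\operatorname{Var}Y_1+2\sum_{j\ge1}|\operatorname{Cov}(Y_1,Y_{j+1})|$. For $m\ge2$ and $x>0$,*
$$P\Big(\Big|\sum_{i\le m}Y_i\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{mv^2+B^2+xB\log^2m}\Big).$$

**Lemma A.2.** *Let $g$ be bounded and vanish outside an interval of length $h$ in $[a_0,b_0]$. Put $Y_i=(gw)(X_i)$ and*
$$D_m=\|F_m^*-F^*\|_\infty+\|G_m^*-G^*\|_\infty+1/m.$$

*(i) Almost surely on $\{D_m\le c\}$,*
$$\Big|\int g\,dF_m-\frac1m\sum_{i\le m}Y_i\Big|\le\frac{CD_m}m\sum_{i\le m}|Y_i|.$$

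*(ii) $EY_1=\int gf$ and $v^2\le Ch\|g\|_\infty^2$.*

**Proof.** (i) By (A2), the $X_i$ are almost surely distinct. On $[a_0,b_0]$ we have $H\ge M^{-2}$ and $|H_m-H|\le D_m$, and $1/H$ is continuous with variation at most $2M^4$. Expanding the logarithm and integrating by parts gives, uniformly for $x\in[a_0,b_0]$,
$$\begin{aligned}\log(1-F_m(x-))&=-\int_{[a_0,x)}\frac{dF_m^*}{H_m}+O(1/m)\\&=-\int_{a_0}^x\frac{dF^*}{H}+O(D_m)=\log(1-F(x))+O(D_m).\end{aligned}$$
The mass of $F_m$ at $X_i\le b_0$ is therefore
$$\frac{1-F_m(X_i-)}{mH_m(X_i)}=\frac{w(X_i)}m\,\big(1+O(D_m)\big).$$

(ii) The mean follows from $w\,dF^*=dF$. Since $w\le M$ on $[a_0,b_0]$, the variance is at most $Ch\|g\|_\infty^2$. By (A2) and the covariance inequality for bounded mixing variables,
$$|\operatorname{Cov}(Y_1,Y_{j+1})|\le C\|g\|_\infty^2\min\{h^2,\alpha(j)\}\le Ch\|g\|_\infty^2\,\alpha(j)^{1/2}.$$
This is summable by (A1). $\square$

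The next proof uses a halving argument of the kind in Bryc and Dembo [2] and in [17].

**Lemma A.3.** *Let $k$ be a power of two and let $m\ge8M\log_2k$. Let $Z_i\in\{0,1\}$ be a fixed function of the $i$th consecutive block of $m$ observations, with $EZ_i\le\varepsilon_0:=e^{-32}/16$. Then*
$$P(Z_1+\dots+Z_k\ge k/2)\le e^{-k/4}.$$
*For independent observations, no lower bound on $m$ is needed.*

**Proof.** Put $\Phi(j)=E\exp(Z_1+\dots+Z_j)\ge1$ and $\lambda(j)=j^{-1}\log\Phi(j)$. For $j\le32$ we have $\Phi(j)\le1+j\varepsilon_0e^{32}$, so $\lambda(j)\le1/16$.

In a run of $2j$ blocks, discard the first $\ell=\lceil2jM/m\rceil$ blocks of the second half. If $\ell<j$, the exponentials of the two remaining sums have covariance at most $e^{2j}\alpha(\ell m)\le1$. Hence
$$\Phi(2j)\le e^\ell(\Phi(j)^2+1)\le2e^\ell\Phi(j)^2.$$
This bound is immediate if $\ell\ge j$. It follows that $\lambda(2j)\le\lambda(j)+1/j+M/m$.

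Iterating from $j=32$ gives $\lambda(k)\le\frac1{16}+\frac1{16}+\frac18=\frac14$, and Markov's inequality completes the proof. Under independence, $\lambda(k)=\lambda(1)$. $\square$

**Lemma A.4.** *Fix $B>0$. There are $C_1,c>0$ such that the following holds for large $n$. Let $0<u\le1$, $0<h\le u^{1/r}$ and $nhu^2\ge C_1$. Let $g$ vanish outside an interval of length $h$ in $[a_0,b_0]$, with $|g|\le B/h$. There is a statistic $\hat\nu(g)$ such that, under every law satisfying (A1)–(A3),*
$$P\Big(\Big|\hat\nu(g)-\int gf\Big|>u\Big)\le\exp\big(-cn\min\{hu^2,1/\log n\}\big).$$
*If only independent observations are considered, the term $1/\log n$ can be omitted.*

**Proof.** We first show that, for $C_1$ large enough,
$$mhu^2\ge C_1\quad\Longrightarrow\quad P\Big(\Big|\int g\,dF_m-\int gf\Big|>u\Big)\le\varepsilon_0.\tag{A.1}$$
By Lemma A.2(ii), the mean of $Y_1,\dots,Y_m$ differs from $\int gf$ by more than $u/2$ with probability at most $C/C_1$. By Markov's inequality, the mean of the $|Y_i|$ exceeds $3BM/\varepsilon_0$ with probability at most $\varepsilon_0/3$. Outside these two events, Lemma A.2(i) gives an error of at most $u$ whenever $D_m\le c'u$, for a small constant $c'$.

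Since $mu^{2+1/r}\ge C_1$, Lemma A.1(i) gives
$$P(D_m>c'u)\le\frac{C\log^2(2m)}{mu^2}\le\frac{C\log^2(2m)}{C_1^{2r/(2r+1)}m^{1/(2r+1)}}\le CC_1^{-2r/(2r+1)}.$$
This proves (A.1).

Now take $m=\lceil\max\{C_1/(hu^2),\,8M\log_2n\}\rceil\le n$, and let $k$ be the largest power of two with $km\le n$. Compute the product-limit integral of $g$ on each of the first $k$ blocks, and let $\hat\nu(g)$ be the lower median of these values. An error larger than $u$ requires such an error in at least $k/2$ blocks. Lemma A.3 and $k>n/(2m)$ give the result. For independent observations, omit $8M\log_2n$ from the definition of $m$. $\square$

**Lemma A.5.** *Let $\Delta$ vanish outside $(a_0,b_0)$, with $\|\Delta\|_\infty\le c$. Then*
$$f_\Delta=f_0+\Delta-\frac{\int\Delta}{1-F_0(b_0)}\,f_01_{(b_0,\infty)}$$
*is a density satisfying (A3). Let $P_\Delta$ be the law of independent observations from $(f_\Delta,G)$. If an event $A$ depends on the first $n$ observations and $P_\Delta(A)\ge1/2$, then*
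$$P_0(A)\ge\tfrac14\exp\Big(-Cn\int\Delta^2\Big).$$

**Proof.** The first assertion follows from the conditions on $f_0$. Put $\zeta=f_\Delta/f_0-1$ on $\{f_0>0\}$. The likelihood ratio of one observation is $R=(\gamma_0/\gamma_\Delta)(1+\zeta(X_1))$, where $\gamma_0,\gamma_\Delta\in[1/M,1]$ are the two observation probabilities. Since $E_0R=1$,
$$E_0R^2\le1+M^2E_0\zeta(X_1)^2\le1+M^3\int\zeta^2f_0\le1+C\int\Delta^2.$$
The Cauchy–Schwarz inequality gives $P_\Delta(A)^2\le(E_0R^2)^nP_0(A)$, and the bound follows. $\square$
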